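\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry,enumitem,hyperref}
\setlist[enumerate]{itemsep=0mm,label=(\alph*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\imag}{\mathrm{i}}
\newcommand{\ress}{r_{\mathrm{ess}}}
\newcommand{\hd}{d_{\D}}
\newcommand{\gta}{G^+_{\theta,\alpha}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diff}{\,\mathrm{d}}

\title{On the Smallest Essential Spectral Radius of Transfer Operators for Markovian Matrix Products}
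\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Much of the asymptotic theory of random matrix products is read off from the spectrum of a transfer operator on projective space, and that spectrum depends on the function space chosen. The isolated eigenvalues give an asymptotic expansion for the law of the product, and the essential spectral radius controls the error. It is therefore natural to ask how small a good choice of space can make this radius.

For i.i.d.\ products, quasi-compactness on H\"older spaces is due to Le Page \cite{LePage}; see also \cite{BL}, and \cite{Rush} for recent developments. Sobolev and Besov spaces appear in related problems in \cite{Bourgain,Bjorklund}. Markovian products were treated by Bougerol \cite{Bougerol}. For positive matrices much more is true. Pollicott \cite{Pollicott} uses a space of analytic functions on which the operator is nuclear, and obtains a fast algorithm for the Lyapunov exponent.

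Wang and Steinsaltz \cite{WS} consider a finite, strongly irreducible and contracting set of invertible $d\times d$ matrices $M_1,\dots,M_k$, chosen by a Markov chain with positive transition probabilities $P_{ij}$. They note that Pollicott's formula is lost without positivity, and they obtain instead a spectral gap for transfer operators $\cL_t$ on a H\"older space $\gta$. This leaves open whether another space would give a much smaller essential spectral radius, or even restore nuclearity.

Such questions have been studied for deterministic maps. For smooth expanding maps the radius tends to zero as the space becomes smoother \cite{CI,GL}. For interval maps with discontinuities, Butterley, Canestrari and Jain \cite{BCJ} give a lower bound valid on all spaces between $C^\infty$ and $L^\infty$, and under a further condition construct spaces that nearly attain it; see also \cite{BS}. We borrow their formulation of the problem. Their obstruction comes from the discontinuities, which projective maps do not have, and we know of no earlier bound of this kind for matrix products.

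In this article we work in the setting of \cite{WS}. Call a Banach space \emph{admissible} if the operator acts on it, it contains the smooth functions of the current state and the direction, and its norm dominates the supremum norm. Let $S_n\in PGL(d,\R)$ be the product of the first $n$ matrices, let $\Gamma\subset PGL(d,\R)$ be the group generated by the $M_i$, and put
\[
\rho_\infty=\lim_{n\to\infty}\Bigl(\max_g \mP(S_n=g)\Bigr)^{1/n}\ \ge\ \frac1k .
\]
We prove the following.
\begin{enumerate}
\item If $d=2$ and $\Gamma$ is discrete, the infimum of the essential spectral radius of $\cL_0$ over all admissible spaces is \emph{exactly} $\rho_\infty$ (Theorem \ref{thm:final}). For random Fibonacci sequences it is $(27/32)^{1/3}=0.9449\ldots$ (Corollary \ref{cor:fib}).
\item The lower bound $\rho_\infty$ also holds for symmetric i.i.d.\ products with $d=2$, discrete or not, and in every dimension when $\Gamma$ has a wandering open set (Theorem \ref{thm:lower}).
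\item Let $d$ be arbitrary, let $t$ be purely imaginary, and suppose that one of the matrices has infinite order in $PGL(d,\R)$. Then the infimum for $\cL_t$ is positive for almost every transition matrix, with a quantitative bound that depends neither on the matrices nor on $d$ (Theorem \ref{thm:ae}).
\item For $d=2$ the spaces $\gta$ never give less than $(\min P_{ij})^{1/2}$, which can exceed the infimum in (a) (Proposition \ref{prop:holder} and Remark \ref{rmk:free}).
\end{enumerate}
In cases (a)--(c), then, no admissible space makes the operator compact. Our spaces, like those of \cite{WS}, live on the whole projective space, whereas Pollicott's lives on the positive cone. In the random Fibonacci example there is no smaller closed invariant set to which one could restrict.

Section \ref{sec:mkv} contains two estimates on the law of $S_n$, from which the lower bound in (a) follows. In Section \ref{sec:space} we construct a space whose order of smoothness varies with position and scale, and in Section \ref{sec:LY} we prove a Lasota--Yorke inequality on it. The spectral theorems are proved in Section \ref{sec:spec}.

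Discreteness is used twice. It makes the probability of a unit ball comparable to that of a single atom (Lemma \ref{lem:rates}). More importantly, it allows the atoms of the law of $S_n$ to be estimated from finitely many fixed test functions, even when every orbit on the projective line is dense (Proposition \ref{prop:separate}). The construction in Section \ref{sec:to} does not need it.

\section{Notation and Definitions}

Throughout, $d\ge2$ and $M_1,\dots,M_k\in GL(d,\R)$ is a \emph{strongly irreducible} and \emph{contracting} set. That is, no finite union of non-zero proper subspaces is invariant, and some sequence of normalised products converges to a matrix of rank one. Let $(\xi_n)_{n\ge0}$ be a Markov chain on $\{1,\dots,k\}$ with transition probabilities $P_{ij}$ from $i$ to $j$, where $p_0:=\min P_{ij}>0$. We write $\mP_i$ and $\mE_i$ when $\xi_0=i$. The product $S_n=M_{\xi_n}\cdots M_{\xi_1}$ is regarded as an element of $\Gamma\subset PGL(d,\R)$.

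\begin{defn}
Let $\Omega^+=\{1,\dots,k\}^{\mathbb N}$ and $\X=\R P^{d-1}$, with points of $\X$ represented by unit vectors. The \emph{transfer operators} of \cite{WS} are
\[
(\cL_tw)(\omega,x)=\sum_{j=1}^kP_{\omega_0j}\,\|M_jx\|^t\,w(j\omega,M_j\cdot x),\qquad(\omega,x)\in\Omega^+\times\X .
\]
\end{defn}

They preserve the functions of $(\omega_0,x)$, which we write as tuples $u=(u_1,\dots,u_k)$. For purely imaginary $t$ they do not increase the supremum norm $|\cdot|_\infty$. For a function $f$ on $\X$ put $f^\sharp=(f,0,\dots,0)$. For a finitely supported $m:\Gamma\to\mathbb C$ put $\pi(m)f=\sum_gm(g)\,f\circ g$. Then
\begin{equation}\label{eq:mn}
(\cL_0^nf^\sharp)_1=\pi(m_n)f,\qquad\text{where } m_n(g):=\mP_1(\xi_n=1,\ S_n=g).
\end{equation}
The norm of $\ell^p(\Gamma)$, and the operator norm on it, are denoted by $\|\cdot\|_p$.

When $d=2$ we identify $\X$ with the unit circle $\T$, and $PGL(2,\R)$ with the isometry group of the disc $\D$ with its hyperbolic metric $\hd$. Each isometry is a M\"obius map or the complex conjugate of one. Write $|g'|$ for its Euclidean dilation, $|g|=\hd(0,g0)$ and $\delta(z)=1-|z|^2$. For $z\in\D$ and $x\in\T$,
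\begin{equation}\label{eq:hyp}
e^{-\hd(0,z)}\le\delta(z)\le4e^{-\hd(0,z)},\qquad \delta(gz)=|g'(z)|\delta(z),\qquad |g'(x)|=\frac{\delta(g^{-1}0)}{|x-g^{-1}0|^2}.
\end{equation}

\begin{defn}
A Banach space $B$ of complex functions on $\Omega^+\times\X$ is \emph{admissible} for $\cL_t$ if
\begin{enumerate}
\item $|w|_\infty\le C\|w\|_B$ for some constant $C$ and all $w\in B$;
\item $\cL_t$ is a bounded operator on $B$;
\item $B$ contains every tuple of $C^\infty$ functions.
\end{enumerate}
When $d=2$, we call $B$ \emph{weakly admissible} if (c) is required only for trigonometric polynomials. This allows spaces of analytic functions. We write
\[
\rho_*(t,P)=\inf\{\ress(\cL_t|B): B\text{ admissible for }\cL_t\}.
\]
\end{defn}

Here $\ress$ is the essential spectral radius, outside which the spectrum consists of isolated eigenvalues of finite algebraic multiplicity. Suppose $\ress(\cL_t|B)<\rho$. The spectral subspace for $\{|\lambda|\ge\rho\}$ has finite dimension. Let $q(y)=\sum_{l=0}^rq_ly^l$ be the monic characteristic polynomial of $\cL_t$ on it. Then
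\begin{equation}\label{eq:q}
\|q(\cL_t)\cL_t^n\|_B\le C\rho^n\qquad(n\ge0).
\end{equation}
For any polynomial $q$ we write $m_n^q=\sum_lq_lm_{n+l}$.

\begin{defn}
The \emph{concentration rate} is $\rho_\infty=\lim_n A_n^{1/n}$, where $A_n=\max_{i,g}\mP_i(S_n=g)$. When $d=2$, the \emph{coarse concentration rate} is $\bar\rho=\limsup_n Q_n^{1/n}$, where
\[
Q_n=\max_i\sup_{z\in\D}\mP_i\bigl(\hd(S_n^{-1}0,z)\le1\bigr).
\]
\end{defn}

\begin{rmk}
For i.i.d.\ products, $-\log\rho_\infty$ is the asymptotic R\'enyi entropy of order $\infty$ studied in \cite{GPT}. If the law of a step is symmetric, $\rho_\infty$ is Kesten's spectral radius of the walk \cite{Woess}.
\end{rmk}

\section{Markovian Products of Matrices}\label{sec:mkv}

This section has two goals. Proposition \ref{prop:nopole} says that no polynomial $q$ makes $m_n^q$ decay at a faster exponential rate than $m_n$. Proposition \ref{prop:separate} says that, in a discrete group of $2\times2$ matrices, such decay is detected by finitely many test functions.

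\begin{lemma}\label{lem:rates}
The limit $\rho_\infty$ exists and is at least $1/k$. It equals $\lim_n\|m_n\|_\infty^{1/n}$, and $\|m_n\|_\infty\le\rho_\infty^n$ for all $n$. If $d=2$ and $\Gamma$ is discrete, then $\bar\rho=\rho_\infty$.
\end{lemma}

\begin{proof}
By the Markov property $m_{n+l}(hg)\ge m_n(g)m_l(h)$, so $\|m_n\|_\infty^{1/n}$ converges to its supremum. Also $m_{n+2}(M_1gM_i)\ge p_0^2\,\mP_i(S_n=g)$, so
\[
\|m_n\|_\infty\le A_n\le p_0^{-2}\|m_{n+2}\|_\infty .
\]
Since $S_n$ takes at most $k^n$ values, $A_n\ge k^{-n}$. In the discrete case a unit ball contains $g^{-1}0$ for at most $N_0=\#\{g\in\Gamma:|g|\le2\}$ elements $g\in\Gamma$. Hence $A_n\le Q_n\le N_0A_n$.
\end{proof}

\begin{prop}\label{prop:nopole}
Let $q$ be a non-zero polynomial and $\rho>0$. If $\|m_n^q\|_\infty=O(\rho^n)$, then $\rho\ge\rho_\infty$.
\end{prop}

\begin{proof}
Suppose $\rho<\rho_\infty$. The series $G_y=\sum_ny^nm_n$ takes values in the Banach space $c_0(\Gamma)$ and has radius of convergence $R=1/\rho_\infty$. With $r=\deg q$, the coefficient of $y^{n+r}$ in $y^rq(1/y)G_y$ is $m_n^q$. So $G_y$ extends meromorphically to $|y|<1/\rho$, and it must have a pole on $|y|=R$. By positivity and Lemma \ref{lem:rates},
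\[
\|G_y\|_\infty\le\|G_{|y|}\|_\infty\le(1-|y|/R)^{-1}\qquad(|y|<R).
\]
Hence $R$ itself is a pole, and it is simple. Thus
\[
\varphi=\lim_{y\uparrow R}(1-y/R)G_y
\]
is a non-negative, non-zero element of $c_0(\Gamma)$.

Let $0<y<R$. Consider paths in $\{1,\dots,k\}\times\Gamma$ in which the step $(i,g)\to(j,M_jg)$ has weight $yP_{ij}$, and abbreviate the vertex $(1,g)$ to $g$. The paths from $g$ to $h$ have total weight $G_y(hg^{-1})$. Let $F_y(g)$ be the total weight of the paths from $\id$ to $g$ that meet $g$ only at their end. Splitting at the first visit to $g$ gives
\[
G_y(g)=F_y(g)G_y(\id),\qquad G_y(g^2)\ge F_y(g)G_y(g).
\]
So $\varphi(g)^2\le\varphi(\id)\varphi(g^2)$ for all $g$. It follows that $\varphi(\id)>0$, and that $F_y(g)\to\varphi(g)/\varphi(\id)$ as $y\uparrow R$.

Now let $g\ne\id$ be reachable from $\id$, and let $U_y$ be the total weight of the paths from $\id$ to $\id$ that avoid $g$. Then
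\begin{equation}\label{eq:taboo}
G_y(\id)=U_y+F_y(g)G_y(g^{-1}).
\end{equation}
Appending a fixed shortest path from $\id$ to $g$, of length $l$, shows that $F_y(g)\ge(p_0y)^lU_y$. So $U_y$ stays bounded as $y\uparrow R$. Multiplying \eqref{eq:taboo} by $1-y/R$ and passing to the limit, we get $\varphi(\id)^2=\varphi(g)\varphi(g^{-1})$. Hence $\varphi(g)\ge\varphi(\id)^2/\|\varphi\|_\infty$.

Every element $M_1M_{j_n}\cdots M_{j_1}$ is reachable, and by the contracting property there are infinitely many of them. This contradicts $\varphi\in c_0(\Gamma)$.
\end{proof}

For $s\in\Gamma$ define the isometry $\lambda(s)$ of $\ell^p(\Gamma)$ by $(\lambda(s)m)(h)=m(sh)$.

\begin{lemma}\label{lem:schur}
Let $d=2$, let $\Gamma$ be discrete, and let $1<p<\infty$. Then
\[
\epsilon_p(L):=\Bigl\|\sum_{s\in\Gamma,\ |s|\ge L}e^{-|s|}\lambda(s)\Bigr\|_p
\]
is finite for every $L\ge0$, and tends to $0$ as $L\to\infty$.
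\end{lemma}

\begin{proof}
Let $0<\sigma<1$ and $x\in\T$. By \eqref{eq:hyp}, $e^{-|s|}|s'(x)|^\sigma$ is at most the value of $\delta(z)^{1+\sigma}|x-z|^{-2\sigma}$ at $z=s^{-1}0$. This function varies by a bounded factor on each hyperbolic unit ball, and the unit balls about the points $s^{-1}0$ have bounded overlap. Hyperbolic area is $4\delta^{-2}\diff A$, where $\diff A$ is Euclidean area. Therefore
\[
\sum_{|s|\ge L}e^{-|s|}|s'(x)|^\sigma\le C\int_{\hd(0,z)\ge L-1}\frac{\delta(z)^{\sigma-1}}{|x-z|^{2\sigma}}\diff A(z)=:I_\sigma(L).
\]
The region $2^{-j}\le|x-z|\le2^{1-j}$ contributes $O(2^{-(1-\sigma)j})$ to the integral. So $I_\sigma(L)$ is finite and tends to $0$. It does not depend on $x$.

Our operator has the symmetric kernel $\kappa(h,g)=e^{-|gh^{-1}|}\mathbf 1\{|gh^{-1}|\ge L\}$. Put $\psi(g)=|g'(1)|$. The chain rule gives $\sum_g\kappa(h,g)\psi(g)^\sigma\le I_\sigma(L)\psi(h)^\sigma$. Let $p'$ be conjugate to $p$. Schur's test with the function $\psi^{1/(pp')}$ gives $\epsilon_p(L)\le I_{1/p}(L)^{1/p'}I_{1/p'}(L)^{1/p}$.
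\end{proof}

The next lemma is the averaging argument of Powers \cite{Powers}. See \cite{Harpe} for Fuchsian groups and \cite{HP} for $\ell^p$. We include the proof.

\begin{lemma}\label{lem:powers}
Let $d=2$, let $\Gamma$ be discrete, and let $\Sigma\subset\Gamma\setminus\{\id\}$ be finite. There is an orientation-preserving $\gamma\in\Gamma$ such that, for all $s\in\Sigma$, $N\ge1$ and $2\le p<\infty$,
\[
\Bigl\|\frac1N\sum_{a=1}^N\lambda(\gamma^as\gamma^{-a})\Bigr\|_p\le2N^{-1/p}.
\]
\end{lemma}

\begin{proof}
The group $\Gamma$ is infinite and has no finite orbit on $\T$, so its orientation-preserving subgroup is a non-elementary Fuchsian group. It therefore contains infinitely many hyperbolic elements, no two with a common fixed point \cite[Theorem 5.1.3]{Beardon}.

Each $s\in\Sigma$ fixes at most two points of $\T$. So we can choose one of these elements, $b$, and an open arc $I$ about its attracting fixed point, such that $sI\cap I=\emptyset$ for all $s\in\Sigma$. Let $c$ be another of them. For large $l$ both fixed points of $b^lcb^{-l}$ lie in $I$. Take for $\gamma$ a power of this element so high that the arcs $\gamma^a(\T\setminus I)$ are pairwise disjoint.

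The sets $\Lambda_a=\{h\in\Gamma:h(1)\in\gamma^a(\T\setminus I)\}$ are then pairwise disjoint. Put $s_a=\gamma^as\gamma^{-a}$. If $h\notin\Lambda_a$ then $s_ah\in\Lambda_a$, so pointwise
\[
|\lambda(s_a)m|\le\mathbf 1_{\Lambda_a}|\lambda(s_a)m|+|\lambda(s_a)(\mathbf 1_{\Lambda_a}m)|.
\]
Sum over $a$. The first terms have disjoint supports, and their sum has norm at most $N^{1/p}\|m\|_p$. The sum of the second terms has norm at most $\sum_a\|\mathbf 1_{\Lambda_a}m\|_p\le N^{1-1/p}\|m\|_p$.
\end{proof}

\begin{prop}\label{prop:separate}
Let $d=2$, let $\Gamma$ be discrete, and let $0<\epsilon<1$. There are polynomials $f_1(z),\dots,f_N(z)$ and a constant $C$ such that every finitely supported $m:\Gamma\to\mathbb C$ satisfies
\[
\|m\|_\infty\le C\,\|m\|_1^{\epsilon}\,\max_a|\pi(m)f_a|_\infty^{1-\epsilon}.
\]
\end{prop}

\begin{proof}
For $f$ holomorphic near $\overline\D$, let
\[
\Phi_f(g)=\frac1{2\pi}\int_0^{2\pi}f(ge^{\imag\vartheta})e^{-\imag\vartheta}\diff\vartheta
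\]
be the first Fourier coefficient of $f\circ g$. It equals $f'(g0)g'(0)$ if $g$ preserves orientation, and $0$ otherwise. By \eqref{eq:hyp}, for every isometry $g$,
\begin{equation}\label{eq:Phi}
|\Phi_f(g)|\le4e^{-|g|}\sup_\D|f'|.
\end{equation}
By Lemma \ref{lem:schur}, the operator $T_f=\sum_{s\in\Gamma}\Phi_f(s)\lambda(s)$ satisfies
\begin{equation}\label{eq:Tp}
\|T_f\|_p\le4\epsilon_p(0)\sup_\D|f'|\qquad(1<p<\infty).
\end{equation}
Moreover $(T_fm)(h)=\sum_gm(g)\Phi_f(gh^{-1})$ is the first Fourier coefficient of $(\pi(m)f)\circ h^{-1}$, so
\begin{equation}\label{eq:Tinf}
\|T_fm\|_\infty\le|\pi(m)f|_\infty .
\end{equation}

Put $p=2/\epsilon$, and write $\Phi=\Phi_f$ for $f(z)=z$. Then $\Phi(\id)=1$ and $|\Phi|\le1$. Choose $L>0$ with $4\epsilon_p(L)\le1/8$, and let $\Sigma=\{s\in\Gamma\setminus\{\id\}:|s|<L\}$. Take $\gamma$ from Lemma \ref{lem:powers}, and $N$ with $2N^{-1/p}\#\Sigma\le1/8$. The M\"obius map $\gamma^{-a}$ is holomorphic near $\overline\D$, and $\Phi_{\gamma^{-a}}(s)=\Phi(\gamma^{-a}s)$. Hence
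\[
\frac1N\sum_{a=1}^N\lambda(\gamma^{-a})T_{\gamma^{-a}}=\sum_{s\in\Gamma}\Phi(s)\,\frac1N\sum_{a=1}^N\lambda(\gamma^as\gamma^{-a}).
\]
On the right, $s=\id$ gives the identity, and the terms with $s\in\Sigma$ have total norm at most $1/8$. The remaining terms form an average of isometric conjugates of $\sum_{|s|\ge L}\Phi(s)\lambda(s)$, so they too have norm at most $1/8$. Thus $\max_a\|T_{\gamma^{-a}}m\|_p\ge\frac34\|m\|_p$.

By \eqref{eq:Tp} there are Taylor polynomials $f_a$ of $\gamma^{-a}$ with $\|T_{f_a}-T_{\gamma^{-a}}\|_p\le1/4$. Then
\[
\|m\|_\infty\le\|m\|_p\le2\max_a\|T_{f_a}m\|_p\le2\max_a\|T_{f_a}m\|_2^{\epsilon}\,\|T_{f_a}m\|_\infty^{1-\epsilon}.
\]
Finally $\|T_{f_a}m\|_2\le C\|m\|_2\le C\|m\|_1$ by \eqref{eq:Tp}, and \eqref{eq:Tinf} bounds the other factor.
\end{proof}

\section{Transfer Operators}\label{sec:to}

In this section $d=2$, and $\Gamma$ need not be discrete. We fix $\rho>\bar\rho$ and construct a space on which the transfer operators contract by the factor $\rho$, up to lower-order terms. Adapting the order of smoothness to the dynamics is a familiar idea for Anosov maps \cite{FRS}. Here the order is prescribed by a Green function of the matrix product.

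\subsection{Function Space $B_\rho$}\label{sec:space}

For $1\le i\le k$ and $z\in\D$ define
\[
W_i(z)=\sum_{n\ge0}\rho^{-n}\,\mE_i\exp\bigl(-\tfrac32\hd(0,S_nz)\bigr).
\]

\begin{lemma}\label{lem:W}
There are $\eta\in(0,1/4]$ and $C$ such that, for all $i$ and all $z,\zeta\in\D$,
\begin{enumerate}
\item $\frac18\delta(z)^{3/2}\le W_i(z)\le C\delta(z)^\eta$;
\item $W_i(\zeta)\le e^{\frac32\hd(\zeta,z)}W_i(z)$;
\item $\sum_jP_{ij}W_j(M_jz)\le\rho W_i(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The term $n=0$ gives the lower bound in (a). For the upper bound, note that $\hd(0,S_nz)=\hd(S_n^{-1}0,z)$, and that the ball of radius $l+1$ about $z$ can be covered by $Ce^l$ unit balls. Hence
\[
\mE_i\exp\bigl(-\tfrac54\hd(0,S_nz)\bigr)\le C\sum_{l\ge0}e^{-5l/4}e^lQ_n\le C'Q_n .
\]
Let $K=\max_j|M_j|$, so that $\hd(0,S_nz)\ge\hd(0,z)-nK$. Choose $\eta\in(0,1/4]$ with $e^{\eta K}\bar\rho<\rho$. Then
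\[
W_i(z)\le C'e^{-\eta\hd(0,z)}\sum_{n\ge0}\rho^{-n}e^{\eta Kn}Q_n,
\]
and the series converges. Part (b) is the triangle inequality. By the Markov property, the left side of (c) is $\rho$ times the series for $W_i(z)$ with its first term removed.
\end{proof}

We identify a continuous function $f$ on $\T$ with its harmonic extension to $\D$. This identification commutes with composition by isometries. For $l=1,2$ put $D_lf=|\partial^lf|+|\bar\partial^lf|$. We have
\begin{equation}\label{eq:cauchy}
\partial^lf(z)=\frac{l!}{2\pi\imag}\int_\T\frac{f(\zeta)}{(\zeta-z)^{l+1}}\diff\zeta,\qquad\bar\partial^lf=\overline{\partial^l\bar f}.
\end{equation}
Define $B_\rho$ to be the space of tuples $u$ of continuous functions on $\T$ for which
\[
|u|_\rho:=\max_i\sup_{z\in\D}\frac{\delta(z)^2D_2u_i(z)}{W_i(z)}<\infty,
\]
with the norm $\|u\|_\rho=|u|_\infty+|u|_\rho$.

\begin{prop}\label{prop:banach}
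$B_\rho$ is a Banach space containing all smooth tuples, and its unit ball is totally bounded for $|\cdot|_\infty$. Every $u\in B_\rho$ satisfies
\begin{equation}\label{eq:D1}
\delta(z)^2D_1u_i(z)\le16\,\delta(z)^{1/2}W_i(z)\|u\|_\rho .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:cauchy}, the seminorm $|\cdot|_\rho$ is lower semicontinuous under uniform convergence, which gives completeness. For a smooth tuple $D_2u_i$ is bounded, and $\delta^2\le8W_i$.

If $\zeta$ lies on the segment $[0,z]$, then $e^{\hd(\zeta,z)}\le4\delta(\zeta)/\delta(z)$ by \eqref{eq:hyp}. So Lemma \ref{lem:W}(b) gives
\[
D_2u_i(\zeta)\le8|u|_\rho W_i(z)\,\delta(z)^{-3/2}\delta(\zeta)^{-1/2}.
\]
Since $\partial u_i$ is holomorphic and $\bar\partial u_i$ is antiholomorphic, integration along the segment yields
\[
D_1u_i(z)\le2|u|_\infty+4\pi|u|_\rho W_i(z)\delta(z)^{-3/2}.
\]
As $1\le8W_i\delta^{-3/2}$, this proves \eqref{eq:D1}.

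Integrating instead the bound $D_2u_i\le C|u|_\rho\delta^{\eta-2}$, we get $D_1u_i\le C\|u\|_\rho\delta^{\eta-1}$. By the Hardy--Littlewood criterion, $u_i$ is $\eta$-H\"older on $\T$ with constant $C\|u\|_\rho$. The Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\subsection{Markovian Transfer Operators on $B_\rho$}\label{sec:LY}

We first deal with multiplication by the weights $\|M_jx\|^t$. Products are formed on $\T$ and then extended harmonically.

\begin{lemma}\label{lem:mult}
For $\chi\in C^2(\T)$, $f\in C(\T)$ and $z\in\D$,
\[
D_2(\chi f)(z)\le|\chi|_\infty D_2f(z)+C\|\chi\|_{C^2}\Bigl(\delta(z)D_2f(z)+D_1f(z)+|f|_\infty\log\frac2{\delta(z)}\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume $\|\chi\|_{C^2}=1$. Let $x\in\T$ be nearest to $z$. Then $|z-x|\le\delta(z)$, and $|\zeta-x|\le2|\zeta-z|$ for $\zeta\in\T$. By Taylor's formula there is a complex number $b=O(1)$ with
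\[
\chi(\zeta)=\chi(x)+b(z-x)+b(\zeta-z)+O(|\zeta-z|^2)\qquad(\zeta\in\T).
\]
Substituting in \eqref{eq:cauchy} gives
\[
\partial^2(\chi f)(z)=\bigl(\chi(x)+b(z-x)\bigr)\partial^2f(z)+2b\,\partial f(z)+O\Bigl(|f|_\infty\int_\T\frac{|\mathrm d\zeta|}{|\zeta-z|}\Bigr).
\]
The integral is $O(\log(2/\delta(z)))$. The same argument for $\bar\chi$ and $\bar f$ handles $\bar\partial^2$.
\end{proof}

\begin{thm}\label{thm:LY}
Let $d=2$ and $\rho>\bar\rho$. Then $\cL_t$ is bounded on $B_\rho$ for every $t\in\mathbb C$. If $t$ is purely imaginary, then for every $\epsilon>0$ there is a constant $C$ such that
\[
\|\cL_tu\|_\rho\le(\rho+\epsilon)\|u\|_\rho+C|u|_\infty\qquad(u\in B_\rho).
\]
\end{thm}

\begin{proof}
Put $\chi_j(x)=\|M_jx\|^t$ and $v_j=u_j\circ M_j$, so that $(\cL_tu)_i=\sum_jP_{ij}\chi_jv_j$. The maps $M_j$ have bounded first and second derivatives on $\D$. So the chain rule gives
\[
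D_1v_j(z)\le CD_1u_j(M_jz),\qquad D_2v_j(z)\le|M_j'(z)|^2D_2u_j(M_jz)+CD_1u_j(M_jz).
\]
Now $\delta(M_jz)=|M_j'(z)|\delta(z)$ is comparable to $\delta=\delta(z)$. By \eqref{eq:D1},
\[
\delta^2D_1v_j(z)\le C\delta^{1/2}\|u\|_\rho W_j(M_jz),\qquad
\delta^2D_2v_j(z)\le\bigl(|u|_\rho+C\delta^{1/2}\|u\|_\rho\bigr)W_j(M_jz).
\]
Also $\delta^2\log(2/\delta)\le C\delta^{1/4}W_j(M_jz)$ by Lemma \ref{lem:W}(a). We apply Lemma \ref{lem:mult} to $\chi_jv_j$ and sum over $j$ using Lemma \ref{lem:W}(c). This gives
\begin{equation}\label{eq:pointwise}
\frac{\delta(z)^2D_2(\cL_tu)_i(z)}{W_i(z)}\le\rho\max_j|\chi_j|_\infty\,|u|_\rho+C\delta(z)^{1/4}\|u\|_\rho,
\end{equation}
so $\cL_t$ is bounded.

If $t$ is purely imaginary then $|\chi_j|=1$. Choose $\delta_0>0$ with $C\delta_0^{1/4}\le\epsilon$. Where $\delta(z)\le\delta_0$, the right side of \eqref{eq:pointwise} is at most $(\rho+\epsilon)\|u\|_\rho$. Where $\delta(z)>\delta_0$, the left side is at most $C(\delta_0)|u|_\infty$, by \eqref{eq:cauchy} and Lemma \ref{lem:W}(a).
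\end{proof}

\section{Spectral Properties}\label{sec:spec}

We begin with the spaces $\gta$ of \cite{WS}, where $0<\theta<1$ and $0<\alpha\le1$. Their elements are uniformly $\alpha$-H\"older in $x$ and uniformly Lipschitz in $\omega$, for the metric in which sequences that first differ at place $n$ are at distance $\theta^n$.

\begin{prop}\label{prop:holder}
If $d=2$, then $\ress(\cL_0|\gta)\ge\sqrt{p_0}$.
\end{prop}

\begin{proof}
Let $\rho>\ress(\cL_0|\gta)$, so that $\cL_0^n$ is within $C\rho^n$ of an operator of finite rank. Fix $n\ge1$ and put $\kappa_n(x)=\sum_gm_n(g)|g'(x)|^\alpha$. For all but finitely many $x\in\T$, the points $gx$ with $g\in\supp m_n$ are distinct. For such an $x$ let
\[
f_\epsilon(y)=\max_{g\in\supp m_n}\Bigl(\max\bigl\{0,\tfrac\epsilon2|g'(x)|-|y-gx|\bigr\}\Bigr)^\alpha .
\]
For small $\epsilon$ its supremum and its H\"older constant are at most $1$. Moreover $\pi(m_n)f_\epsilon$ equals $(\epsilon/2)^\alpha\kappa_n(x)$ at $x$, and vanishes at distance $\epsilon$ from $x$.

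Since $f_\epsilon\to0$ uniformly, along a rapidly decreasing sequence of $\epsilon$ the functions $\pi(m_n)f_\epsilon$ are $\kappa_n(x)/4$-separated in the H\"older seminorm. Their finite-rank parts have a convergent subsequence. So \eqref{eq:mn} gives $\kappa_n(x)\le C'\rho^n$, with $C'$ independent of $n$ and $x$. By continuity this holds for every $x$.

Let $L=\max\{|g|:g\in\supp m_n\}$. On $\T$ the function $|g'|$ has minimum $e^{-|g|}$ and maximum $e^{|g|}$. The total mass of $m_n$ is at least $p_0$, and each atom is at least $p_0^n$. Therefore
\[
C'\rho^n\ge\max\{p_0e^{-\alpha L},\,p_0^ne^{\alpha L}\}\ge p_0^{(n+1)/2}.
\]
Letting $n\to\infty$ gives $\rho\ge\sqrt{p_0}$.
\end{proof}

That argument needs the norms of test functions at arbitrarily small scales, and a general admissible space gives almost no control of these. Our first general bound uses only polynomially small scales.

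\begin{lemma}\label{lem:orbit}
Let $M\in GL(d,\R)$ have infinite order in $PGL(d,\R)$. There are $x\in\X$, $c>0$ and infinitely many $N$ such that $M^n\cdot x$ is at distance at least $c/N$ from $x$ whenever $0<|n|<N$.
\end{lemma}

\begin{proof}
Suppose $M$ has eigenvalues of different moduli. Split $\R^d=V\oplus V'$ invariantly, with $V$ belonging to the largest modulus, and take $x$ in neither summand. Its orbit approaches $V$ as $n\to\infty$ and $V'$ as $n\to-\infty$.

Suppose $M$ is not diagonalisable over $\mathbb C$. On some invariant subspace it is a multiple of $O(I+Y)$, where $O$ is orthogonal for some inner product, $OY=YO$, and $Y\ne0=Y^2$. Take $x$ in this subspace with $Yx\ne0$. The direction of $O^n(x+nYx)$ approaches $\ker Y$ as $n\to\pm\infty$. In both of these cases the points $M^n\cdot x$, $n\ne0$, stay a fixed distance from $x$.

In the remaining case there is an invariant projective line on which $M$ is projectively conjugate to an irrational rotation. Take $x$ on this line, and let $N$ run through the denominators of the convergents of the rotation number.
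\end{proof}

The next proof combines Hadamard's use of Hankel determinants to measure meromorphic continuation with the inequality of Remez \cite{Remez}. The latter states that a real polynomial $H$ of degree at most $D$ satisfies
\begin{equation}\label{eq:remez}
\sup_{[0,1]}|H|\le(4/|A|)^D\sup_A|H|
\end{equation}
for every measurable $A\subset[0,1]$ of Lebesgue measure $|A|>0$.

\begin{thm}\label{thm:ae}
Let $d\ge2$, let $M_1$ have infinite order in $PGL(d,\R)$, and let $t$ be purely imaginary. Let $E$ be the matrix with all rows $(1,0,\dots,0)$, and put $P_\tau=(1-\tau)P+\tau E$. Then for every $\rho\in(0,1)$ the set
\[
\{\tau\in[0,1):\rho_*(t,P_\tau)<\rho\}
\]
has outer Lebesgue measure at most $4\rho$. Moreover $\rho_*(t,P)>0$ for Lebesgue-almost every stochastic matrix $P$.
\end{thm}

\begin{proof}
Take $x$, $c$ and the values of $N$ from Lemma \ref{lem:orbit} with $M=M_1$. Choose smooth functions $0\le f_N\le1$, supported in the open ball of radius $c/N$ about $x$, with $f_N(x)=1$ and $\|f_N\|_{C^j}\le C_jN^j$ for every $j$. Define
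\[
c_n(P)=(\cL_t^nf_N^\sharp)_1(M_1^{1-N}\cdot x),\qquad H_N(P)=\det\bigl(c_{a+b}(P)\bigr)_{0\le a,b<N}.
\]
Then $H_N$ is a polynomial of degree at most $N(N-1)$ in the entries of $P$. For $0\le n\le2N-2$ we have $|c_n(E)|=f_N(M_1^{n+1-N}\cdot x)$, which is $1$ if $n=N-1$ and $0$ otherwise. So $|H_N(E)|=1$. Applying \eqref{eq:remez} to the real part of $H_N(P_\tau)/H_N(E)$, we see that
\[
Z_N=\{\tau\in[0,1]:|H_N(P_\tau)|\le\rho^{N(N-1)}\}
\]
has measure at most $4\rho$.

Now let $P'$ be a positive stochastic matrix with $\rho_*(t,P')<\rho$. Choose an admissible $B$ and a number $\rho'$ with $\ress(\cL_t|B)<\rho'<\rho$. By the closed graph theorem, $f\mapsto f^\sharp$ is continuous from $C^\infty(\X)$ to $B$. Hence $\|f_N^\sharp\|_B=O(N^j)$ for some $j$. By \eqref{eq:q} there are a monic $q$ of degree $r$ and a constant $C\ge1$, both independent of $N$, with
\[
\Bigl|\sum_lq_lc_{n+l}(P')\Bigr|\le CN^j(\rho')^n\qquad(n\ge0).
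\]
In the Hankel matrix, replace each row $a\ge r$ by the combination of the original rows $a-r,\dots,a$ with coefficients $q_0,\dots,q_r$. The determinant is unchanged. The new $(a,b)$ entry has modulus at most $CN^j(\rho')^{a-r+b}$, and the entries of the first $r$ rows have modulus at most $1$. Expanding the determinant, we get
\begin{equation}\label{eq:hankel}
|H_N(P')|\le N!\,(CN^j)^N(\rho')^{(N-r)(N-r-1)}\le\rho^{N(N-1)}
\end{equation}
for all large $N$ in our sequence. So the set in the theorem lies in $\liminf Z_N$, which has measure at most $4\rho$ by Fatou's lemma.

By \eqref{eq:hankel}, the matrices with $\rho_*(t,P)=0$ lie in the Borel set on which $|H_N|^{1/(N(N-1))}\to0$. By the bound on $Z_N$, this set meets every segment ending at $E$ in a null set. Polar coordinates about $E$ show that it is null.
\end{proof}

We now come to the explicit lower bound, which has no exceptional set.

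\begin{thm}\label{thm:lower}
Let $B$ be admissible for $\cL_0$. Then $\ress(\cL_0|B)\ge\rho_\infty$ in each of the following cases:
\begin{enumerate}
\item $d=2$ and $\Gamma$ is discrete;
\item $d=2$, $P_{ij}=p_j$ does not depend on $i$, and the measure $\mu=\sum_jp_j\delta_{M_j}$ on $PGL(2,\R)$ is invariant under inversion;
\item $d\ge2$ and some non-empty open set $U\subset\X$ satisfies $gU\cap U=\emptyset$ for all $g\in\Gamma\setminus\{\id\}$.
\end{enumerate}
In cases (a) and (b) it is enough that $B$ be weakly admissible.
\end{thm}

\begin{proof}
Let $\rho>\ress(\cL_0|B)$. By \eqref{eq:mn} and \eqref{eq:q} there is a monic $q$ such that
\begin{equation}\label{eq:decay}
|\pi(m_n^q)f|_\infty=O(\rho^n)\qquad\text{whenever }f^\sharp\in B.
\end{equation}
We must show that $\rho\ge\rho_\infty$.

(a) We have $\|m_n^q\|_1\le\sum_l|q_l|$. So Proposition \ref{prop:separate} and \eqref{eq:decay} give $\|m_n^q\|_\infty=O(\rho^{(1-\epsilon)n})$ for every $\epsilon\in(0,1)$. By Proposition \ref{prop:nopole}, $\rho^{1-\epsilon}\ge\rho_\infty$. Now let $\epsilon\to0$.

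(b) Let $\mathcal H$ be the Hilbert space of functions on $\T$, modulo constants, with squared norm $\sum_l|l||\hat f(l)|^2$. This is a multiple of the Dirichlet integral. So composition with an isometry is unitary, and $T=\pi(\mu)$ is self-adjoint. By independence,
\[
\pi(m_{n+1}^q)f=p_1T^nq(T)(f\circ M_1).
\]
Let $f$ be a trigonometric polynomial and $v=q(T)(f\circ M_1)$. As $v$ is smooth, the inner product with $v$ is continuous for $|\cdot|_\infty$. Thus \eqref{eq:decay} gives $\langle T^{2n}v,v\rangle=O(\rho^{2n})$, and $v$ lies in the spectral subspace of $T$ for $[-\rho,\rho]$. By density the whole range of $q(T)$ lies there. Hence $\|\pi(m_n^q)\|_{\mathcal H}=O(\rho^n)$.

By Proposition \ref{prop:nopole}, it remains to show that $|m(h)|\le\|\pi(m)\|_{\mathcal H}$ for every finitely supported $m$ and every $h\in\Gamma$. Choose $x\in\T$ fixed by none of the elements $gh^{-1}$ with $g\in\supp m\setminus\{h\}$. Take orientation-preserving isometries $\phi$ with $\phi^{-1}0\to x$. Then $|\phi gh^{-1}\phi^{-1}|\to\infty$ for those $g$. The functions $\phi$ and $\phi\circ h$ are unit vectors in $\mathcal H$. With $\Phi(g)=\hat g(1)$ as before, \eqref{eq:Phi} gives
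\[
\langle\pi(m)\phi,\phi\circ h\rangle=\sum_gm(g)\Phi(\phi gh^{-1}\phi^{-1})\longrightarrow m(h).
\]

(c) Take $x\in U$ and a smooth $f$ supported in $U$ with $f(x)=1$. Then $m(g)=(\pi(m)f)(g^{-1}x)$ for all $m$ and $g$. So $\|m_n^q\|_\infty=O(\rho^n)$, and Proposition \ref{prop:nopole} applies.
\end{proof}

For the matching upper bound we use the following theorem of Hennion \cite{Hennion}.

\begin{thm}\label{thm:hennion}
Let $T$ be a bounded operator on a Banach space $(B,\|\cdot\|)$ whose unit ball is totally bounded for a second norm $|\cdot|$. If $\|T^nw\|\le r_n\|w\|+C_n|w|$ for all $n\ge1$ and $w\in B$, then $\ress(T|B)\le\liminf_n r_n^{1/n}$.
\end{thm}

\begin{thm}\label{thm:final}
Let $M_1,\dots,M_k\in GL(2,\R)$ be strongly irreducible and contracting, and let $P$ be a positive stochastic matrix. Then $\rho_*(t,P)\le\bar\rho$ for every purely imaginary $t$. If the matrices generate a discrete subgroup of $PGL(2,\R)$, then
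\[
\inf_B\ \ress(\cL_0|B)=\rho_\infty=\lim_{n\to\infty}\Bigl(\max_{i,g}\mP_i(S_n=g)\Bigr)^{1/n},
\]
whether $B$ ranges over the admissible or the weakly admissible spaces.
\end{thm}

\begin{proof}
Let $\rho>\bar\rho$. By Proposition \ref{prop:banach} and Theorem \ref{thm:LY}, the space $B_\rho$ is admissible. Since $\cL_t$ does not increase $|\cdot|_\infty$, iterating Theorem \ref{thm:LY} gives
\[
\|\cL_t^nu\|_\rho\le(\rho+\epsilon)^n\|u\|_\rho+C_n|u|_\infty
\]
for every $\epsilon>0$. By Theorem \ref{thm:hennion}, $\ress(\cL_t|B_\rho)\le\rho$. This proves the first assertion. In the discrete case $\bar\rho=\rho_\infty$ by Lemma \ref{lem:rates}, and Theorem \ref{thm:lower}(a) gives the reverse inequality.
\end{proof}

The next example consists of the matrices that govern random Fibonacci sequences \cite{Viswanath}.

\begin{cor}\label{cor:fib}
Let $M_\pm=\left(\begin{smallmatrix}0&1\\1&\pm1\end{smallmatrix}\right)$ be chosen independently with probability $1/2$ each. Then $\rho_*(0,P)=(27/32)^{1/3}$.
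\end{cor}

\begin{proof}
We compute in the discrete group $PGL(2,\mathbb Z)$. Put $J=\operatorname{diag}(1,-1)$, $a=M_+J$ and $b=M_-J$. Then $JaJ=b$, so $S_nJ^n$ is distributed as a product of $n$ independent uniform choices from $\{a,b\}$.

With $\iota=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ we have $PSL(2,\mathbb Z)=\langle\iota\rangle*\langle b\rangle$ and $a=\iota b^{-1}\iota$. So $\langle a,b\rangle$ has index two in $PSL(2,\mathbb Z)$ and is the free product of two groups of order three. As $a^3=\id$, each of its elements is a word of even length in $a$ and $b$. Thus the semigroup generated by $M_\pm$ contains this lattice. In particular it is strongly irreducible and contracting, and all its orbits on $\X$ are dense.

The walk with steps $a,b$ moves on a tree of directed triangles. Let $F(y)$ be the generating function of the first passage time from $\id$ to $a$. If the first step is $b$, the walk must then reach $b^2$, $\id$ and $a$ in turn. Hence
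\[
F=\tfrac y2(1+F^3).
\]
So $F(y)=\frac y2\mathcal T(y^3/8)$, where $\mathcal T(v)=1+v\mathcal T(v)^3$ is the generating function of ternary trees. This series has radius of convergence $4/27$, and $\mathcal T(4/27)=3/2$. Thus $F$ has radius of convergence $R=(32/27)^{1/3}$, and $F(R)=2^{-1/3}$.

At a vertex at directed distance $l$ from $\id$, the Green function is $F^l/(1-yF^2)$. Since $RF(R)^2=2/3$, this is at most $3$ at $y=R$, so $A_n\le3R^{-n}$. On the other hand $A_n$ is at least the $n$-th coefficient of $F$. Hence $\rho_\infty=1/R$.
\end{proof}

\begin{rmk}\label{rmk:free}
Suppose that $k$ matrices in a discrete subgroup of $PGL(2,\R)$ freely generate a semigroup, and are chosen independently with probabilities $p_j$. Then $\rho_*(0,P)=\max_jp_j$. For uniform probabilities this is $1/k$, whereas every space $\gta$ gives at least $1/\sqrt k$. The matrices $\left(\begin{smallmatrix}1&j\\0&1\end{smallmatrix}\right)\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, $1\le j\le k$, are an example for each $k\ge2$. Starting from uniform $P$ we get $\rho_*(0,P_\tau)=\tau+(1-\tau)/k$. Letting $k\to\infty$ shows that the constant $4$ in Theorem \ref{thm:ae} cannot be replaced by a number smaller than $1$.
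\end{rmk}

\begin{rmk}
The discrete case of Theorem \ref{thm:final} can be stated without function spaces. For $\rho>\rho_\infty$ and a smooth tuple $u$, the function $\cL_0^nu$ is a finite sum of terms $n^l\lambda^nv$, with $v$ continuous, up to a uniform error $O(\rho^n)$. For each $\rho<\rho_\infty$ this fails for some tuple of trigonometric polynomials. Indeed, such expansions for the finitely many test functions of Proposition \ref{prop:separate} would give \eqref{eq:decay} for those functions, which is all that the proof uses. We do not determine the exact value of $\rho_*(t,P)$ for $t\neq0$, for non-discrete groups, or for $d\ge3$.
\end{rmk}

\end{document}
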